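# Nearly time-optimal extremum seeking for convex objectives in fixed dimension via nested dithers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the bounded extremum seeking system $\dot x=\sin(kF(x))u_1(t)+\cos(kF(x))u_2(t)$ can be made by the choice of its dither when its speed is limited to one. Let $F$ be convex, possibly nonsmooth, and $G$-Lipschitz on a slightly enlarged initial sublevel set of diameter at most $D$. Put $K=GD/\varepsilon$. We construct a gain and a periodic dither, depending only on $G,D,\varepsilon$ and the dimension $n$, that reach and keep accuracy $4\varepsilon$ after time $2^{O(n^2)}D(\log K)^{3n+1}$. In fixed dimension this is optimal up to logarithmic factors, even among controllers that know $F$. Dithers in the averaging regime need time of order at least $KD$. We also prove a descent estimate for weakly convex Lipschitz objectives. For smooth strongly convex objectives, a sampled and restarted version attains the square root of the condition number without momentum, again in fixed dimension and up to logarithmic factors.

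## 1 Introduction

Extremum seeking minimizes an unknown function by combining measurements of its value with a prescribed dither signal. The usual analysis takes the period of the dither to be small, so that the state follows a gradient flow on average [3], [4]. This is slow in a narrow valley. The steep sides restrict the dither amplitude, the flat floor yields little progress per period, and almost all of the available speed is spent on oscillation.

Michalowsky and Ebenbauer [1] proposed to leave this regime. They studied long-period dithers assembled from needle-shaped pulses, and [2] extended their formulas to general generating vector fields. They suggested that a first-order extremum seeking system might behave like an accelerated method. They also named the multidimensional case and the design of optimal dithers as goals.

Standard waveforms were compared in [5]. Known remedies for poor conditioning add states, such as a Hessian estimate [6], [7] or a momentum variable [8]. Higher-order Lie brackets address flat minima of smooth objectives [9], and nonsmooth objectives have been treated by averaging [10], [11]. To our knowledge, no earlier result shows that the dither alone can remove the polynomial dependence on conditioning.

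We prove this for the system of Scheinker and Krstić [4], which belongs to the class considered in [2]. Its speed is bounded, so convergence cannot be improved by rescaling time. The results are the following, with the dimension fixed throughout.

- For convex Lipschitz objectives with bounded sublevel sets, one periodic dither achieves settling time $D$ times a power of $\log K$ (Theorem 2). The optimal value need not be known. This follows from a local descent estimate that also holds for weakly convex Lipschitz objectives (Theorem 1).
- No dither is faster than order $D$, and short-period, zero-mean dithers are slower by a factor of order $K$. Our gain and period cannot be reduced by more than logarithmic factors while keeping the other bounds. The same holds for the number of switchings if $n\ge3$ and the state must stay in the enlarged initial sublevel set (Theorem 3).
- For smooth strongly convex objectives with condition number $\kappa$, a sampled version halves a known bound on the optimality gap with $\sqrt\kappa$ measurements, up to logarithmic factors (Corollary 2).

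Our proof does not use averaging. The closed loop depends periodically on the difference between the output and a ramp, as in sliding-mode extremum seeking [12]. There the state follows an improving ramp. Here the ramp moves slowly in the wrong direction, which turns level sets into one-way barriers. Source seeking without averaging has also been studied for smooth planar fields [13]. Our recursion over time scales resembles that of the silver stepsizes [14], and the recursion over coordinates resembles nested line search.

The constants grow rapidly with $n$, and the dither is not offered as a practical tuning. The affine system $\dot x=F(x)u_1+u_2$ of [1] is not covered.

Section 2 establishes the barrier property. Section 3 contains the construction and the upper and lower bounds. Section 4 treats strongly convex objectives, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

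We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\langle s\rangle$ for the distance from $s\in\mathbb R$ to the nearest integer. A function $F$ is $\rho$-*weakly convex* if $F+\frac\rho2|\cdot|^2$ is convex. Its subgradients at $z$ are those of this convex function minus $\rho z$. The infimum of $F$ is $F^*$. Differential relations hold almost everywhere.

### 2.2 Level sets as one-way barriers

For a scalar flow $\dot x=g(x)$, the state-transition factor that weights the gradient in [1] is $g(x(t))/g(x(t_0))$. Small perturbations can therefore have a large effect near the zeros of $g$. We will work with a speed $a=\sin\pi s$, where $s$ is a multiple of the objective minus a slow ramp. The next lemma describes the effect of the ramp and allows for an error in $a$.

**Lemma 1.** Let $0<\eta<\frac12$. Let $s$ be absolutely continuous and $a$ measurable, with
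$$\dot s\le\frac{|a|}{16\pi}-\eta,\qquad |a-\sin\pi s|\le\frac{\langle s\rangle+\eta}{2}.\tag{1}$$
Then $\lceil s\rceil$ is nonincreasing. If $\lceil s\rceil=l+1$ on $[t_1-2,t_2+2]$, then on $[t_1,t_2]$
$$\eta\le s-l\le1-\eta,\qquad(-1)^la\ge\langle s\rangle .$$

*Proof.* If $\langle s\rangle\le\eta$, then $|a|\le(\pi+1)\eta$ and hence $\dot s\le-\eta/2$. So integers are crossed only downwards. Let $t\in[t_1,t_2]$. If $s(t)<l+\eta$, then $s$ reaches $l$ before time $t+2$. If $s(t)>l+1-\eta$, then $s$ exceeded $l+1$ at some time in $[t-2,t]$. Both are excluded, so $\langle s\rangle\ge\eta$. The last claim follows from (1) and $(-1)^l\sin\pi s\ge2\langle s\rangle$. ∎

## 3 Main results

The system under study is
$$\dot x=\sin\big(kF(x)\big)u_1(t)+\cos\big(kF(x)\big)u_2(t),\qquad |u_1|^2+|u_2|^2\le1,\tag{2}$$
with $x\in\mathbb R^n$, a gain $k>0$ and piecewise continuous dithers $u_1,u_2$ with values in $\mathbb R^n$. It has no state besides $x$, and $|\dot x|\le1$.

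### 3.1 Dither signals composed of nested pulses

Fix an integer $N\ge1$ and put $M=N(N+2)$ and $\beta_m=8^{-m}$. For integers $m,j\ge0$ we define a signal $W^m_j$ with values in $\mathbb R^m$ and duration $T^m_j$.

If $m=0$ or $j=0$, then $W^m_j$ is the zero signal of duration $2^j$. Otherwise let
$$j'=j+3m+6 .$$
For $i\in\{1,\dots,m\}$ and $\theta\in\{-1,1\}$, the *stroke* $(i,\theta)$ has constant $i$-th component $2\theta\beta_m$, while its other components run through $M$ consecutive copies of $W^{m-1}_{j'}$. The signal $W^m_j$ consists of two copies of $W^m_{j-1}$ followed by all $2m$ strokes. Thus
$$T^m_j=2T^m_{j-1}+2mM\,T^{m-1}_{j'}.\tag{3}$$

In these signals, short high pulses are superposed on long low ones. They switch only at integer times and satisfy $\|W^m_j\|\le\frac14$ and $|W^m_j|\le\sum_{i\ge1}2\beta_i<1$. The ratio $T^m_j/2^j$ is at least $1$ and is nondecreasing in $j$.

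The following lemma is the core of the paper. It shows that a state driven by $W^m_j$ cannot remain slow while a better point is nearby.

**Lemma 2.** Let $w$ be the signal $W^m_j$, played on an interval $I$ of length $T=T^m_j$. Let
$$\dot x=a(t)\big(w(t)+b(t)\big),\qquad\|b(t)\|\le\beta_m,$$
with $a,b$ bounded and measurable. Let $c\in\{0,1\}$, let $\delta,\eta>0$ satisfy $\max\{1,\delta\}\le2^N\eta$, and put $r=2^j\delta$. Suppose that $z\in\mathbb R^m$ and the functions $f_t:\mathbb R^m\to\mathbb R$, $t\in I$, satisfy the following.

- **B1** Each $f_t$ is $1$-Lipschitz for $\|\cdot\|$. For some $\varrho\ge0$ with $\varrho\delta T^2\le\frac18$, all $y,y'$ and all $\lambda\in[0,1]$,
$$f_t(\lambda y+(1-\lambda)y')\le\lambda f_t(y)+(1-\lambda)f_t(y')+\varrho\lambda(1-\lambda)\|y-y'\|^2 .$$
- **B2** The function $s(t)=f_t(x(t))$ is continuous, $\eta\le s\le1-\eta$, and $a\ge\min\{s,1-s\}$. If $c=1$, then also $s\ge\delta$.
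- **B3** $f_t(y)\le\max\{f_\tau(y),c\}$ whenever $\tau\le t$ and $\|y-z\|\le\delta T$.
- **B4** $f_t(z)\le c-\delta$ on $I$, and $\|x-z\|\le r/4$ at the start of $I$.

Then $\int_Ia\,dt\ge r/32$.

*Proof.* We use induction on $m$ and, for fixed $m$, on $j$. Translate $z$ to $0$, write $\ell(\tau,t)=\int_\tau^ta$, and assume for a contradiction that
$$\int_Ia\,dt<r/32.\tag{4}$$
Since $\|\dot x\|\le a/2$, any two points of the trajectory are within $r/64$ of each other. In particular $\|x\|\le17r/64$.

If $m=0$ or $j=0$, then $\|x\|\le\delta/2$, so $s\le c-\delta/2$. For $c=0$ this contradicts B2. For $c=1$ it gives $a\ge\delta/2$, which contradicts (4). Now let $m,j\ge1$ and put $\beta=\beta_m$ and $\gamma=2^{-j}\beta$. Note that $2^{j'}\gamma=64$.

*Step 1: choice of a stroke.* If $\|x\|\le r/8$ at the start of both copies of $W^m_{j-1}$, then by induction each contributes at least $r/64$ to the integral, contradicting (4). Hence $\|x(t^*)\|>r/8$ for some $t^*$. Choose $(i,\theta)$ with $-\theta x_i(t^*)=\|x(t^*)\|$ and set $d=-\theta x_i$. On all of $I$,
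$$\tfrac{7}{64}r\le d\le\tfrac{17}{64}r,\qquad\|x\|\le d+\tfrac1{32}r\le\tfrac97d .$$
From now on all times lie in the stroke $(i,\theta)$, whose initial time we call $t_0$. During this stroke
$$\dot d=-a(2\beta+\theta b_i)\le-\beta a .$$

*Step 2: removal of one dimension.* We project centrally from $z=0$. Put
$$q(t)=\frac{d(t)}{d(t_0)}\in\big[\tfrac67,1\big],\qquad y(t)=\frac{x(t)}{q(t)}.$$
Then $y(t)$ lies in the hyperplane $H=\{y:y_i=x_i(t_0)\}$, which we identify with $\mathbb R^{m-1}$, and
$$\dot y=\frac aq\Big(w+b+(2\beta+\theta b_i)\frac xd\Big).$$
On $H$ this is an equation of the original form, driven by the copies of $W^{m-1}_{j'}$. Its speed $a/q$ lies in $[a,2a]$. Its disturbance is at most $\beta+\frac{27}7\beta\le\beta_{m-1}$. Also $\|\dot y\|\le a/(2q)\le a$.

Define $g_t(v)=f_t(q(t)v)$ for $v\in H$. These functions satisfy the Lipschitz and convexity inequalities of B1, and $g_t(y(t))=s(t)$. We claim that
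$$g_t(v)\le\max\{g_\tau(v),c\}-3\gamma\,\ell(\tau,t)\qquad(\tau\le t,\ \|v\|\le\delta T).\tag{5}$$
Let $\lambda=q(t)/q(\tau)$. Apply B1 to the points $q(\tau)v$ and $0$, and then use B3 and B4. This gives
$$g_t(v)\le\lambda\max\{g_\tau(v),c\}+(1-\lambda)\big(c-\delta+\varrho\delta^2T^2\big)
\le\max\{g_\tau(v),c\}-\tfrac78(1-\lambda)\delta .$$
Since
$$1-\lambda=\frac{d(\tau)-d(t)}{d(\tau)}\ge\frac{64\beta\,\ell(\tau,t)}{17r}$$
and $\frac78\cdot\frac{64}{17}>3$, inequality (5) follows.

*Step 3: doubling.* Let $[t_1,t_2]$ be one of the copies of $W^{m-1}_{j'}$, let $\tau<t_1$, and put $\delta'=\gamma\ell(\tau,t_1)$. Suppose that one of the following holds on $[t_1,t_2]$:

(i) $s\ge\delta'$;

(ii) $c=0$ and $g_t(y(\tau))\le-\delta'$.

We claim that
$$\ell(\tau,t_2)\ge2\,\ell(\tau,t_1).\tag{6}$$

To see this, apply the lemma for $(m-1,j')$ to $y$ and $g_t$, with target $y(\tau)$ and depth $\delta'$. Replace $c$ by $1$ in case (i) and by $0$ in case (ii). We check the hypotheses.

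By (4), $\delta'\le\delta$. Hence the condition on $\eta$ and B1 are inherited, and B2 holds because $a/q\ge a$. Next, $\|y(\tau)\|\le r/2\le\delta T/2$ and $\delta'T^{m-1}_{j'}\le\delta T/2$, so (5) implies B3. In case (i), (5) also gives $g_t(y(\tau))\le1-\delta'$. In case (ii) the corresponding bound is assumed. Finally, the new radius is $r'=2^{j'}\delta'=64\ell(\tau,t_1)$, and
$$\|y(t_1)-y(\tau)\|\le\ell(\tau,t_1)\le r'/4 .$$
Thus B4 holds. The induction hypothesis gives $\int_{t_1}^{t_2}a/q\ge2\ell(\tau,t_1)$, which implies (6).

*Step 4: progress within a group.* Divide the stroke into $N+2$ consecutive groups of $N$ copies. Let $\zeta_p$ be the minimum of $s$ on group $p$. We claim that
$$\int_{\text{group }p}a\,dt\ge\zeta_p/\gamma .\tag{7}$$
Suppose not, and let $\tau$ be the start of the group. Then (i) holds for every copy in the group after the first. Since $a\ge\eta$, the first copy contributes at least $2^{j'}\eta=64\eta/\gamma$. By (6) the whole group contributes at least $2^{N-1}\cdot64\eta/\gamma\ge1/\gamma$. This is a contradiction, because $\zeta_p<1$.

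If $c=1$, then $\zeta_p\ge\delta$. Since $\delta/\gamma>r$, inequality (7) contradicts (4).

*Step 5: the case $c=0$.* All $\zeta_p$ lie in $[2^{-N},1)$, so $\zeta_{p+1}\ge\zeta_p/2$ for some $p\le N$. Choose $\tau$ in group $p$ with $s(\tau)=\zeta_p$. For every copy $[t_1,t_2]$ in group $p+2$, inequality (7) gives
$$\delta'=\gamma\ell(\tau,t_1)\ge\zeta_{p+1}\ge\zeta_p/2 .$$
By (5), $g_t(y(\tau))\le\zeta_p-3\delta'\le-\delta'$ on that copy. So (ii) holds, and (6) applies $N$ times. At the end $t$ of group $p+2$,
$$\ell(\tau,t)\ge2^N\eta/\gamma\ge\delta/\gamma>r,$$
which contradicts (4). ∎

**Remark 1.** All components of $w$ are multiplied by the same positive speed. A long pulse therefore moves its coordinate monotonically, whatever the short pulses do. The short pulses only have to free the state from the barriers for part of the time. Pulses of the wrong length or direction waste time, but by Lemma 1 they cannot undo a barrier crossing.

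### 3.2 Descent at nearly full speed

Let $G,D,\varepsilon>0$ be given, with $K=GD/\varepsilon\ge2$. Put
$$J=\lceil\log_2(64\sqrt nK)\rceil,\qquad P=\frac{64\,T^n_J}{2^J},\qquad\eta=\frac1{8T^n_J},$$
where $N$ is the least positive integer for which $2^N\eta\ge P$. Section 6.1 shows that $N$ exists and that, for an absolute constant $C$,
$$64\le P\le2^{Cn^2}(\log_2K)^{3n}.\tag{8}$$
Let $w$ be the periodic extension of $W^n_J$. We choose
$$k=\frac{\pi(P+1)}\varepsilon,\qquad h=\frac1{4\sqrt n\,kG},\qquad\omega=\frac{\pi\eta}h,\tag{9}$$
$$u_1(t)=w(t/h)\cos\omega t,\qquad u_2(t)=-w(t/h)\sin\omega t.\tag{10}$$
System (2) then reads $\dot x=\sin(kF(x)-\omega t)\,w(t/h)$.

Let $T_0=hT^n_J$. For $\varepsilon/G\le R\le D$, put $j(R)=\lceil\log_2(64\sqrt n\,GR/\varepsilon)\rceil$, so that $6\le j(R)\le J$. Since $3P\le k\varepsilon\le4P$,
$$\frac R{16}\le2^{j(R)-J}T_0=\frac{2^{j(R)}hP}{64}\le\frac R6 .\tag{11}$$
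In particular $D/16\le T_0\le D/6$. The dither changes sign under a shift by $8T_0$. It therefore has zero mean and period $16T_0\le3D$.

**Theorem 1.** Let $F$ be $G$-Lipschitz and $\rho$-weakly convex on $\mathbb R^n$. Every solution of (2), (9), (10) has the following properties.

(a) If $0\le t_2-t_1\le4D$, then $F(x(t_2))\le F(x(t_1))+\varepsilon/7$.

(b) Let $t_2-t_1\ge4D$, $0<R\le D$ and $nP^2\rho R^2\le\varepsilon$. Suppose that
$$\min_{|z-x(t)|\le R}F(z)\le F(x(t))-\varepsilon\qquad\text{for all }t\in[t_1,t_2].\tag{12}$$
Then
$$F(x(t_2))\le F(x(t_1))-\frac{\varepsilon}{PR}(t_2-t_1).$$

*Proof.* We first measure time and length in units of $h$. Put
$$f_t(y)=\frac k\pi F(hy)-\eta t,\qquad s(t)=f_t(x(t)).$$
Then $\dot x=aw$ with $a=\sin\pi s$. By (9), $f_t$ is $\frac1{4\pi}$-Lipschitz for $\|\cdot\|$, so (1) holds and $\lceil s\rceil$ is nonincreasing. If $\lceil s\rceil$ drops at least $Z$ times between the original times $t_1$ and $t_2$, then
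$$\frac k\pi\big(F(x(t_2))-F(x(t_1))\big)\le1-Z+\frac{t_2-t_1}{8T_0}.\tag{13}$$
In (a) the right-hand side is at most $9$, and $\pi/k\le\varepsilon/64$. This proves (a).

For (b), condition (12) forces $R\ge\varepsilon/G$. Let $j=j(R)$. Consider a copy of $W^n_j$ that lies in the time interval under consideration, even after enlargement by two time units on each side. We claim that $\lceil s\rceil$ drops on the enlarged copy.

Otherwise $\lceil s\rceil=l+1$ there, and Lemma 1 applies. If $l$ is odd, replace $x$ by $-x$ and reflect the functions accordingly, so that the speed is $|a|$. We apply Lemma 2 to $f_t-l$, with $m=n$, $b=0$, $c=0$ and $\delta=P$. The target $z$ is given by (12) at the start of the copy.

Lemma 1 gives B2, and B3 holds because $f_t$ decreases in $t$. For B4, we have $f_t(z)-l\le1-k\varepsilon/\pi=-P$, and the initial distance is at most $R/h\le2^jP/4$ by (11). For B1, take $\varrho=nk\rho h^2/(2\pi)$. Since $hT^n_j\le2^{j-J}T_0\le R/6$,
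$$\varrho P(T^n_j)^2\le\frac{nP^2\rho R^2}{18\pi\varepsilon}\le\frac18 .$$
Lemma 2 gives $\int|a|\ge2^jP/32$ over the copy. But $|a|\le1$ and $T^n_j\le2^jP/64$. This contradiction proves the claim.

We return to the original units and put $Q=2^{J-j}(t_2-t_1)/T_0$. Since $t_2-t_1\ge24T_0$, we have $Q\ge24$. The interval contains at least $(t_2-t_1)/T_0-2$ complete copies of $W^n_J$, and hence at least $11Q/12$ disjoint copies of $W^n_j$. Each has length at least $64h$. Take every second copy, omitting the first and the last. The enlargements of these copies are disjoint and lie in $[t_1,t_2]$, so there are at least $11Q/24-1$ drops.

The right-hand side of (13) is therefore at most
$$2-\tfrac{11}{24}Q+\tfrac18Q\le-\tfrac14Q .$$
By (11), $Q\ge6(t_2-t_1)/R$. Since $\pi/k=\varepsilon/(P+1)$, part (b) follows. ∎

Condition (12) says that a descent slope $\varepsilon/R$ is available at scale $R$. The system realizes the fraction $1/P$ of this slope. The steepness $G$ of the surrounding walls enters only through the logarithm in (8).

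For convex objectives the estimate becomes global. We use the following assumptions on the pair $(F,x_0)$.

- **A1** $F:\mathbb R^n\to\mathbb R$ is convex, and $S=\{x:F(x)\le F(x_0)+3\varepsilon\}$ has diameter at most $D$.
- **A2** $F$ is $G$-Lipschitz on $S$.

**Theorem 2.** Under A1 and A2, the solution of (2), (9), (10) with $x(0)=x_0$ stays in $S$ and satisfies
$$F(x(t))-F^*\le3\varepsilon+2\big(F(x_0)-F^*\big)e^{-t/(4PD)}\qquad(t\ge0).\tag{14}$$
In particular, $F(x(t))-F^*\le4\varepsilon$ for all $t\ge4PD\ln(2K)$.

*Proof.* The function $\inf_{y\in S}\{F(y)+G|x-y|\}$ is convex and $G$-Lipschitz on $\mathbb R^n$, and it equals $F$ on $S$. Outside $S$ it exceeds $F(x_0)+3\varepsilon$, because a segment leaving $S$ crosses that level. We may replace $F$ by this extension, provided we show that the resulting solution stays in $S$.

Write $\Delta(t)=F(x(t))-F^*$ and $\Delta_l=\Delta(4Dl)$. Suppose that $\Delta_l\le\max\{\Delta_0,2\varepsilon\}$. By Theorem 1(a), the solution lies in $S$ on $I_l=[4Dl,4D(l+1)]$. It is therefore within distance $D$ of a minimizer $x^*$.

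If $\Delta_{l+1}\ge2\varepsilon$, then Theorem 1(a) also gives $\Delta(t)\ge\Delta_{l+1}/2\ge\varepsilon$ on $I_l$. By convexity, the point
$$z=x(t)+\frac{\varepsilon}{\Delta(t)}\big(x^*-x(t)\big)$$
verifies (12) with $R=2\varepsilon D/\Delta_{l+1}\le D$. Theorem 1(b) with $\rho=0$ yields $\Delta_{l+1}\le\Delta_l-2\Delta_{l+1}/P$. In either case,
$$\Delta_{l+1}\le\max\{2\varepsilon,\ e^{-1/P}\Delta_l\}.$$
By induction this holds for all $l$, and the solution stays in $S$. Together with Theorem 1(a) and $e^{1/P}\le2$, it gives (14). The last claim uses $\Delta_0\le GD=K\varepsilon$. ∎

Theorem 1 also applies to curved valleys.

**Corollary 1.** Let $F$ be $G$-Lipschitz, $\rho$-weakly convex and bounded below on $\mathbb R^n$. Given $0<\sigma\le G/2$, put $K=G/\sigma$, choose $D>0$ with $nP^2\rho D\le\sigma$, and put $\varepsilon=\sigma D$. Within time
$$4D+P\,\frac{F(x_0)-F^*}{\sigma},$$
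the solution passes within distance $D$ of a point at which $F$ has a subgradient of norm at most $\sigma$.

*Proof.* Condition (12) with $R=D$ must fail at some time $t$ in this interval, since otherwise $F$ would fall below $F^*$. Then $F(z)+\sigma|z-x(t)|>F(x(t))$ on the sphere $|z-x(t)|=D$. The left-hand side thus has a minimizer in the interior of the ball, and the optimality condition there gives the subgradient. ∎

**Remark 2.** Theorems 1 and 2 and Corollary 1 remain valid if the value of $F$ in (2) has a measurable error of size at most $\varepsilon/(400\sqrt nP^2K)$. They also remain valid if this measurement is taken only at multiples of $h$ and held in between. The proof is in Section 6.2.

### 3.3 Lower bounds

**Theorem 3.** Let $K\ge32$. Consider (2) with any gain $k$ and any dither, both independent of $(F,x_0)$. Suppose that at some time $t_s$ one has $F(x(t_s))-F^*\le4\varepsilon$ for all pairs satisfying A1 and A2.

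(a) $t_s\ge D/8$. This bound holds for every controller with $|\dot x|\le1$.

(b) $t_s\ge D/(47k\varepsilon)$.

(c) If the dither has zero mean and period $\Pi$, then $t_s\ge KD/(320\,kG\Pi)$.

(d) Let $n\ge3$, and suppose that each of these solutions stays in its set $S$ up to time $t_s$. If $[0,t_s]$ splits into $Z$ intervals, on each of which $u_1$ and $u_2$ take values in one two-dimensional subspace, then $Z\ge K/(176\ln K)$.

*Proof.* Let $\sigma=32\varepsilon/D\le G$. For (a)–(c), take $F(x)=\sigma|x|$ and $|x_0|=D/4$. Then $S$ is the ball of radius $11D/32$, so A1 and A2 hold. The hypothesis gives $|x(t_s)|\le D/8$, which proves (a).

The solutions starting at $x_0$ and $-x_0$ must at least halve their distance. The right-hand side of (2) is $k\sigma$-Lipschitz, so Gronwall's inequality gives $k\sigma t_s\ge\ln2$. This proves (b).

For (c), let $U_i(t)=\int_0^tu_i$. Then $|U_1|^2+|U_2|^2\le\Pi^2/4$. The phase $kF(x(t))$ changes at rate at most $k\sigma$. Integrating (2) by parts and using $k\sigma t_s\ge\ln2$, we obtain
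$$\frac D8\le|x(t_s)-x_0|\le\frac\Pi2(1+k\sigma t_s)\le\frac54\,\Pi k\sigma t_s,$$
which is the claim.

For (d), let $\nu$ be a unit vector in a fixed three-dimensional subspace $V$. Take
$$F(x)=\max\big\{\sigma|\nu^\top x|,\ G|x-(\nu^\top x)\nu|\big\},\qquad x_0=\tfrac D4\nu .$$
Now $S$ is a cylinder of half-length $11D/32$ and radius $11D/K$, so A1 and A2 hold.

For the $l$-th interval choose a unit vector $e_l\in V$ orthogonal to its subspace. Write the displacement during that interval as $\alpha_l\nu+v_l$ with $v_l\perp\nu$. It is orthogonal to $e_l$, and $|v_l|\le22D/K$. Hence
$$\frac D8\le\sum_{l=1}^Z|\alpha_l|\le\sum_{l=1}^Z\min\Big\{D,\frac{22D}{K|e_l^\top\nu|}\Big\}.$$
Average over $\nu$ on the unit sphere of $V$. Each $|e_l^\top\nu|$ is uniformly distributed on $[0,1]$, so each summand has mean
$$\frac{22D}K\Big(1+\ln\frac K{22}\Big)\le\frac{22D\ln K}K .$$
This proves (d). ∎

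**Remark 3.** Averaging requires the phase $kF$ to change little during one period, which in the worst case means $kG\Pi\lesssim1$. By (c), every zero-mean dither in this regime needs time of order at least $KD$. The long periods proposed in [1] are therefore necessary.

For fixed $n$ and up to logarithmic factors, our dither has settling time $D$, gain $1/\varepsilon$ and period $D$. It takes values on a line between consecutive multiples of $h$, and at most $64\sqrt nP^2K\ln(2K)+1$ such intervals precede the settling time. It thus meets all four bounds simultaneously, up to logarithmic factors.

## 4 Example

### 4.1 The case of strongly convex $F(x)$

With held measurements, (2) becomes the recursion
$$x_{l+1}=x_l+\sin\big(k_lF(x_l)\big)a_l+\cos\big(k_lF(x_l)\big)b_l,\tag{15}$$
where $a_l$ and $b_l$ are the integrals of $u_1$ and $u_2$ over one sampling interval. It uses one measurement per step and stores only the current point.

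**Corollary 2.** Let $0<\mu\le L$, $\kappa=L/\mu$ and $\bar\Delta>0$. There are coefficients $k_l,a_l,b_l$, depending only on $n,\mu,L,\bar\Delta$, and an integer
$$B\le2^{O(n^2)}\sqrt\kappa\,(\log_22\kappa)^{6n}$$
with the following property. If $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $F(x_0)-F^*\le\bar\Delta$, then (15) satisfies
$$F(x_l)-F^*\le2\bar\Delta\,2^{-\lfloor l/B\rfloor}\qquad(l\ge0).$$

*Proof.* Put $\varepsilon=\bar\Delta/8$. On $S$ we have $F-F^*\le2\bar\Delta$. The inequalities
$$|\nabla F|^2\le2L(F-F^*),\qquad\tfrac\mu2|x-x^*|^2\le F-F^*$$
give A1 and A2 with $G=2\sqrt{L\bar\Delta}$ and $D=4\sqrt{\bar\Delta/\mu}$. Thus $K=64\sqrt\kappa$.

By (14) and Remark 2, the iterates stay in $S$, and the gap is at most $\bar\Delta/2$ after
$$B=\lceil12PD/h\rceil\le192\sqrt nP^2K+1$$
steps. This number does not depend on $\bar\Delta$. Restart with $\bar\Delta/2$ in place of $\bar\Delta$, repeat, and use (8). ∎

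### 4.2 Sharpness for quadratic $F(x)$

Let $n\ge3$, and take
$$F(x)=\tfrac\mu2(\nu^\top x)^2+\tfrac L2|x-(\nu^\top x)\nu|^2,\qquad x_0=\nu .$$
The set $\{F\le2F(x_0)\}$ lies in a cylinder of half-length $\sqrt2$ and radius $\sqrt{2/\kappa}$. Halving the gap requires a displacement of at least $1-1/\sqrt2$ along $\nu$.

Suppose that a recursion (15) with predetermined coefficients stays in this set for every $\nu$. As in the proof of Theorem 3(d), each step has mean absolute displacement at most $2\sqrt{2/\kappa}\,(1+\ln\sqrt\kappa)$ along $\nu$. Halving the gap for every $\nu$ therefore takes at least
$$\frac{\sqrt\kappa}{10(1+\ln\sqrt\kappa)}$$
steps. The exponent $\frac12$ is thus exact for such recursions.

For comparison, gradient descent with predetermined stepsizes has optimal exponent $\log_{1+\sqrt2}2\approx0.786$ in unrestricted dimension [14], [15]. Corollary 2 concerns a different method and is not dimension-free. It also does not compete with cutting-plane methods, which need far fewer evaluations in fixed dimension but store past information.

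## 5 Conclusions and outlook

In fixed dimension, the dither alone makes bounded extremum seeking time-optimal on convex Lipschitz objectives, up to logarithmic factors. The polynomial loss in narrow valleys is unavoidable for short-period dithers, but it is not a limitation of the system. For this system, Corollary 2 gives a precise form to the suggestion in [1] that first-order extremum seeking can behave like an accelerated method.

We do not know whether $P$ can be made polynomial in $n$ and $\log K$, or whether any logarithmic factor is necessary. It is also open whether the affine system of [1] admits a similar theorem. With collinear dithers it has only one stationary level at a time, whereas our argument needs a barrier on each side of the state.

## 6 Appendix

### 6.1 Derivation of (8)

Put $\Theta^m_j=T^m_j/2^j$. By (3),
$$\Theta^m_j=\Theta^m_{j-1}+2mM\,2^{3m+6}\,\Theta^{m-1}_{j'} .$$
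Summing and using monotonicity in $j$ gives $\Theta^m_j\le jmM\,2^{3m+8}\,\Theta^{m-1}_{j'}$ for $m,j\ge1$. When we iterate from $(n,J)$ down to $m=0$, the second index stays at most $J+9n^2$. Since $M\le3N^2$,
$$P\le64\big(3n\,2^{3n+8}(J+9n^2)N^2\big)^n.\tag{16}$$

The requirement $2^N\eta\ge P$ is equivalent to $N\ge J-3+2\log_2P$. Try $N_0=2J+C_0n^2$ with a large absolute integer $C_0$. By (16), the right-hand side of the requirement is then at most
$$J+O(n^2)+6n\log_2N_0\le\tfrac12N_0+O(n^2)+12n\sqrt{N_0},$$
where the implied constant does not depend on $C_0$. This is at most $N_0$ when $C_0$ is large. Hence $N$ exists and $N\le N_0=O(n^2\log_2K)$. Substituting into (16) proves (8).

### 6.2 Perturbed and sampled measurements

The proof of Theorem 1 uses only (1) and $|a|\le1$ as properties of the speed. We again work in units of $h$. Let $E$ be $k$ times the absolute difference between the measurement in use and the current value of $F$. Then $|a-\sin\pi s|\le E$, so it suffices to show that $E\le(\langle s\rangle+\eta)/2$.

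By (9) and (11),
$$\frac{\eta}{4k}=\frac{h}{32kT_0}\ge\frac{3\varepsilon}{1024\sqrt nP^2K}.$$
The error allowed in Remark 2 therefore contributes at most $\eta/4$ to $E$. This settles the case of continuous measurements.

While a measurement is held, $a$ varies by at most $\pi\eta$. The function $kF(h\,\cdot)$ is $\frac14$-Lipschitz for $\|\cdot\|$, and $\|w\|\le\frac14$. Hence
$$E\le\frac\eta4+\frac{|a|+\pi\eta}{16},\qquad|a|\le\pi\langle s\rangle+E .$$
It follows that
$$E\le\frac{\pi\langle s\rangle+(4+\pi)\eta}{15}\le\frac{\langle s\rangle+\eta}2,$$
as required.
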